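\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amsfonts}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\T{\mathfrak T}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\cL{\mathcal L}
\def\cC{\mathcal C}
\def\diag{\mathrm{diag}}
\def\tr{\mathrm{tr}\,}
\def\eff{\mathrm{eff}}

\title{Optimal approximate and exact designs for treatment contrasts under nuisance effects and arbitrary criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

Consider an experiment in which each response is the sum of a treatment effect, linear nuisance effects and an error. Rosa and Harman proved that, for a strictly concave criterion, an approximate design is optimal for a system of treatment contrasts exactly when it has optimal treatment proportions and is resistant to nuisance effects. We extend this theorem to all information functions and to exact designs.

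For a general criterion, resistance is necessary precisely for a subspace of critical contrasts, and it is sufficient if the information lost on the other contrasts stays within a fixed margin. For $n$ trials with arbitrary prescribed nuisance regressors of affine dimension $an$, and any replications of $bn+1$ treatments, $a+b<1$, some exact design retains at least the fraction $(\sqrt{(1-a)(1-b)}-\sqrt{ab})^2$ of the information matrix, in the Loewner ordering. This constant is asymptotically best possible. The two results together give necessary and sufficient conditions for an exact design to attain the approximate optimum, for instance in $E$-optimal comparisons with a set of controls.

\section{Introduction}\label{sIntro}

The units of a comparative experiment usually differ in ways that the experimenter cannot change. They may be observed at different times, belong to different blocks, or carry different values of covariates. Adjusting for these differences costs information about the treatments, and the cost depends on how the treatments are allocated. The purpose of this paper is to determine which parts of that information an optimal design has to protect, and how much of it can be protected with a finite number of trials.
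\bigskip

Our starting point is the work of \citet{RH16}. They call a design \emph{resistant to nuisance effects} if the contrasts of interest vanish on the treatment means of the nuisance regressors. Product designs (cf.\ \citet{Schwabe}) are a special case. Their Theorem 3 states that, for a strictly concave information function, an approximate design is optimal if and only if it is resistant and its treatment proportions are optimal in the model without nuisance effects.

That theorem has two restrictions. First, it excludes $E$- and $MV$-optimality. For $E$-optimal comparisons with a single control, the optimal block designs were later described by \citet{Rosa18}, following a study of dose-escalation designs by \citet{RH17}, and they need not be resistant. For general regressors, \citet{Rosa19} gave sufficient linear conditions that also cover heteroscedastic models.

Second, the theorem concerns approximate designs. If the nuisance conditions of the $n$ trials are prescribed, a resistant exact design seldom exists, and the rounding heuristic of \citet{RH16} has no guarantee. The standard rounding theorems do not supply one. The bound of \citet{PR} requires a support smaller than $n$. The bounds of \citet{LWZ} for models with $p$ parameters lose a fraction of order $p/n$ for $A$- and $D$-optimality and $\sqrt{p/n}$ for $E$-optimality. Neither method keeps the nuisance conditions fixed. Fixing them is a partition constraint, under which $E$-optimal design in general models is computationally hard (\citet{BX}). For equireplicate designs with equal block sizes, sharp spectral bounds are known from the theory of Ramanujan graphs (\citet{FengLi}, \citet{MSS}, \citet{HPS}).
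\bigskip

We remove both restrictions. Theorem \ref{tCritical} identifies, for any information function, the contrasts for which an optimal design must be resistant. It contains the theorem of Rosa and Harman and determines exactly the criteria for which their conclusion holds. Theorem \ref{tControls} lists all $E$-optimal designs for comparisons with any number of controls, under any nuisance effects.

Theorem \ref{tExact} shows that any replications of $v$ treatments can be allocated to any $n\ge v+k$ trials so that at most the fraction $(\sqrt k+\sqrt{v-1})^2/n$ of the information is lost, where $k$ is the affine dimension of the nuisance regressors. One allocation achieves this for all criteria at once, and nothing is assumed about the values of the regressors. The proof rests on the interlacing theorem of \citet{MSS}, and the result extends the Ramanujan bound from blocks to arbitrary regressors, replications and contrasts. Theorem \ref{tSharp} shows that the constant in Theorem \ref{tExact} is asymptotically sharp. Theorem \ref{tExactOpt} combines the approximate and the exact results to obtain exact designs of efficiency one where no resistant exact design exists.

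The remainder of Section \ref{sIntro} fixes the notation and the model. Section \ref{sApprox} treats approximate designs, Section \ref{sExamples} gives examples, and Section \ref{sExact} treats exact designs. The proofs are in the appendix.

\subsection{Notation}

We write $1_n$ for the vector of ones, $I_n$ for the identity matrix, $\cC(A)$ for the column space of $A$, $A^+$ for the Moore--Penrose inverse and $\|A\|_F$ for the Frobenius norm. The Loewner ordering is denoted by $\preceq$. The symbol $(x)_j$ stands for the falling factorial $x(x-1)\cdots(x-j+1)$, with $(x)_0=1$.

\subsection{Statistical Model}

Trial $i$ uses a treatment $u(i)\in\{1,\dots,v\}$, $v\ge2$, and a nuisance condition $t(i)$ from a finite set $\T$. The responses are
\begin{equation}\label{eModel}
Y_i=\tau_{u(i)}+h^T(t(i))\theta+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
where $h:\T\to\R^d$ is known and the errors are independent, with zero mean and a common variance. We wish to estimate $Q^T\tau$, where the $v\times s$ matrix $Q$ satisfies $Q^T1_v=0$ and has no zero row. We take $Q$ to have rank $s$; Subsection \ref{ssRank} shows that this loses no generality.

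An \emph{approximate design} $\xi$ is a probability distribution on $\{1,\dots,v\}\times\T$. Its marginals are the \emph{treatment proportions} $w$ and the distribution $\alpha$ of nuisance conditions. We put $W=\diag(w)$ and denote the product design by $w\otimes\alpha$. With $K=(Q^T,0)^T$, the information matrix $N_K(\xi)$ for $Q^T\tau$ is given by
\begin{equation}\label{eInf}
z^TN_K(\xi)z=\min\Big\{\sum_{u,t}\xi(u,t)\big(\tau_u+h^T(t)\theta\big)^2:\ \theta\in\R^d,\ Q^T\tau=z\Big\},
\end{equation}
see Chapter 3 of \citet{puk}. The design is \emph{feasible} if $N_K(\xi)$ is nonsingular. Setting $\theta=0$ in (\ref{eInf}) gives the information matrix $N_Q(w)$ of the model without nuisance effects. It is nonsingular if and only if $w>0$, and then $N_Q(w)=(Q^TW^{-1}Q)^{-1}$.

Throughout, $\Phi$ is an information function in the sense of \citet{puk}. In particular, it is concave, Loewner isotonic, positively homogeneous, and positive on positive definite matrices. A feasible design is \emph{$\Phi$-optimal} if it maximizes $\Phi(N_K(\xi))$ among feasible approximate designs. Proportions $w>0$ are $\Phi$-optimal if they maximize $\Phi(N_Q(w))$. The $E$-criterion is $\lambda_{\min}(N)$. The $MV$-criterion for a list of contrasts $Qc_1,Qc_2,\dots$ spanning $\cC(Q)$ is $1/\max_jc_j^TN^{-1}c_j$.

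\section{Optimal Approximate Designs}\label{sApprox}

\subsection{Preliminaries}

Let $\xi$ have proportions $w>0$. Let $\mu$ and $\Sigma$ be the mean and the covariance matrix of $h(t)$ under $\alpha$, and let $\mu_u=w_u^{-1}\sum_t\xi(u,t)h(t)$. Define
$$
B=\big(w_1(\mu_1-\mu),\dots,w_v(\mu_v-\mu)\big),\qquad \Lambda=B^T\Sigma^+B,
$$
$$
C(w)=W-ww^T,\qquad C(\xi)=C(w)-\Lambda .
$$
Adding a constant to all $\tau_u$ does not change $Q^T\tau$. Hence the sum in (\ref{eInf}) can be replaced by the variance $\tau^TC(w)\tau+2\theta^TB\tau+\theta^T\Sigma\theta$. Since $\cC(B)\subseteq\cC(\Sigma)$, minimization over $\theta$ gives
\begin{equation}\label{eC}
z^TN_K(\xi)z=\min\{\tau^TC(\xi)\tau:\ Q^T\tau=z\}.
\end{equation}
The same formula links $N_Q(w)$ and $C(w)$. Consequently, for symmetric $N$,
\begin{equation}\label{eOrder}
N\preceq N_K(\xi)\quad\text{if and only if}\quad QNQ^T\preceq C(\xi).
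\end{equation}

We call $\xi$ \emph{resistant for a contrast $q$} if $\sum_uq_u\mu_u=0$, or equivalently if $BW^{-1}q=0$. A design is \emph{resistant} in the sense of \citet{RH16} if this holds for all $q\in\cC(Q)$. They showed that such designs lose no information. We need a version of this fact for a single contrast, together with its converse.

\begin{proposition}\label{pKernel}
Let $\xi$ have proportions $w>0$. The matrix $D=N_Q(w)-N_K(\xi)$ is non-negative definite, and $Dz=0$ if and only if $\xi$ is resistant for $QN_Q(w)z$.
\end{proposition}

We use two measures of the departure from resistance. The \emph{efficiency factor} $\eta(\xi)$ is the largest $\eta$ such that $N_K(\xi)\succeq\eta N_Q(w)$. The \emph{imbalance} $\rho(\xi)\in[0,1]$ is the squared largest canonical correlation between treatments and nuisance regressors, i.e., the least $\rho\ge0$ with $(\theta^TB\tau)^2\le\rho\,\theta^T\Sigma\theta\cdot\tau^TC(w)\tau$ for all $\theta$ and $\tau$. Maximizing over $\theta$ turns this condition into $\Lambda\preceq\rho C(w)$. Maximizing over $\tau$ turns it into
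\begin{equation}\label{eBetween}
\sum_uw_u\big(\theta^T(\mu_u-\mu)\big)^2\le\rho\,\theta^T\Sigma\theta\quad\text{for all }\theta.
\end{equation}
By (\ref{eC}), $\eta(\xi)\ge1-\rho(\xi)$, with equality if $s=v-1$.

\subsection{Conditions of Optimality}

We have $N_K(\xi)\preceq N_Q(w)=N_K(w\otimes\alpha)$. Therefore the optimal criterion values with and without nuisance effects agree, and an optimal design has optimal proportions (\citet{RH16}, Theorems 1 and 2). It remains to decide which designs with given optimal proportions $w$ are optimal. Let
$$
\cL(w)=\big\{x\in\R^s:\ \Phi\big(N_Q(w)-\epsilon xx^T\big)=\Phi\big(N_Q(w)\big)\text{ for all small }\epsilon>0\big\}.
$$
This set turns out to be a subspace. We call the contrasts $QN_Q(w)z$ with $z\perp\cL(w)$ \emph{critical}. They do not depend on the nuisance effects.

\begin{theorem}\label{tCritical}
Let $\Phi$ be any information function and let $w$ be $\Phi$-optimal proportions. There is a number $\delta\in(0,1)$, depending only on $\Phi$, $Q$ and $w$, such that the following holds for all $\T$, $h$ and all designs $\xi$ with marginals $w$ and $\alpha$, where $\alpha$ is arbitrary.
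\begin{enumerate}
\item[(i)] If $\xi$ is $\Phi$-optimal, then it is resistant for all critical contrasts.
\item[(ii)] If $\xi$ is resistant for all critical contrasts and $\eta(\xi)\ge1-\delta$, then it is $\Phi$-optimal.
\item[(iii)] The design $(1-\sqrt\delta)\,w\otimes\alpha+\sqrt\delta\,\xi$ is $\Phi$-optimal if and only if $\xi$ is resistant for all critical contrasts.
\item[(iv)] If $h$ is not constant and $q\in\cC(Q)$ is not critical, then some $\Phi$-optimal design with proportions $w$ is not resistant for $q$.
\end{enumerate}
\end{theorem}

Any $\delta\in(0,1)$ for which (ii) holds will be called a \emph{margin} of $w$. For fixed marginals, the designs resistant for the critical contrasts form a polytope. By (i) and (iii), the set of optimal designs lies between this polytope and a homothetic copy of it. Thus the critical contrasts account for all linear equations that optimality imposes. An inequality such as the one in (ii) is indispensable, see Example \ref{exTrend}.

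\begin{corollary}\label{cStrict}
Let $h$ be nonconstant. The $\Phi$-optimal designs coincide with the resistant designs having $\Phi$-optimal proportions if and only if $\cL(w)=\{0\}$ for all $\Phi$-optimal $w$.
\end{corollary}

If $\Phi$ is strictly concave, or merely strictly isotonic on positive definite matrices, it cannot be constant along a segment $N_Q(w)-\epsilon xx^T$ with $x\ne0$. Then $\cL(w)=\{0\}$, and we recover Theorem 3 of \citet{RH16}.

\subsection{Rank Deficient Subsystems}\label{ssRank}

Suppose that $Q$ has dependent columns. Let the columns of $\Gamma$ be an orthonormal basis of $\cC(Q^T)$, and put $Q_0=Q\Gamma$. Then $Q_0$ has full column rank, $Q=Q_0\Gamma^T$ and $Q_0Q_0^T=QQ^T$. If $N_0$ is the information matrix for $Q_0^T\tau$, the covariance matrix for $Q^T\tau$ is proportional to $\Gamma N_0^{-1}\Gamma^T$. The positive eigenvalues of its Moore--Penrose inverse, on which criteria for rank deficient systems are based, are the eigenvalues of $N_0$. The $MV$-criterion is obtained by taking the columns of $\Gamma^T$ as the vectors $c_j$. All our results therefore apply to $Q$, with $s$ equal to its rank.

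\subsection{Critical Contrasts for Selected Criteria}

\begin{proposition}\label{pEMV}
\begin{enumerate}
\item[(i)] For $E$-optimality, the critical contrasts are the vectors $Qz$ with $z$ in the eigenspace of the smallest eigenvalue $\lambda_1$ of $N_Q(w)$. If $N_Q(w)$ has other eigenvalues and $\lambda_2$ is the least of them, then $1-\lambda_1/\lambda_2$ is a margin.
\item[(ii)] For $MV$-optimality, the critical contrasts are spanned by those $Qc_j$ whose variance under $w$ is the largest.
\end{enumerate}
\end{proposition}

For a simple eigenvalue $\lambda_1$, the role of its eigenvector reflects the relation between $E$- and $c$-optimality studied by \citet{PS}.

Now let treatments $1,\dots,g$ be controls, $1\le g\le v/2$, and consider all differences $\tau_j-\tau_i$ with $i\le g<j$. We refer to this system as \emph{comparisons with $g$ controls}. Under the $MV$-optimal proportions in Theorem 7 of \citet{RH16}, all these differences have the same variance. Hence all contrasts are critical, and a design with those proportions is $MV$-optimal only if it is resistant. For $E$-optimality, a single contrast is critical.

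\begin{theorem}\label{tControls}
In model (\ref{eModel}), a design $\xi$ is $E$-optimal for comparisons with $g$ controls if and only if
\begin{enumerate}
\item[(i)] $w_u=1/(2g)$ for $u\le g$ and $w_u=1/(2(v-g))$ for $u>g$,
\item[(ii)] $\frac1g\sum_{u\le g}\mu_u=\frac1{v-g}\sum_{u>g}\mu_u$, and
\item[(iii)] $\rho(\xi)\le1/2$.
\end{enumerate}
The critical contrasts are the multiples of the contrast in (ii), and $1/2$ is a margin.
\end{theorem}

\section{Examples}\label{sExamples}

\begin{example}[Linear trend]\label{exTrend}
Let $v=3$, $g=1$, $\T=\{-1,0,1\}$ and $h(t)=t$. For $|x|\le1$, put
$$
\xi(1,0)=\tfrac12,\qquad \xi(2,\pm1)=\xi(3,\mp1)=\tfrac{1\pm x}{8}.
$$
Then $\mu_1=0$, $\mu_2=-\mu_3=x$ and $\Sigma=1/2$, so $\rho(\xi)=x^2$ by (\ref{eBetween}). Conditions (i) and (ii) of Theorem \ref{tControls} hold for every $x$. The design is resistant only for $x=0$, it is $E$-optimal exactly for $|x|\le1/\sqrt2$, and it is infeasible for $|x|=1$. \qed
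\end{example}

\begin{example}[Block designs]
If $h(t)$ is the indicator vector of block $t$, conditions (i) and (ii) give the controls half of each block. For $g=1$, Theorem 1 of \citet{Rosa18} shows that these two conditions suffice. This is special to one control. For $v=4$ and $g=2$, the design with blocks $\{1,3\}$ and $\{2,4\}$ satisfies both conditions but is disconnected. \qed
\end{example}

\section{Efficient and Optimal Exact Designs}\label{sExact}

In this section, the conditions $t(1),\dots,t(n)$ are prescribed, possibly with repetitions, and $k$ is the affine dimension of $\{h(t(i))\}_{i=1}^n$. An \emph{allocation} is a choice of $u(1),\dots,u(n)$. We identify it with the exact design that puts weight $1/n$ on each pair $(u(i),t(i))$. Its efficiency relative to the approximate optimum is
$$
\eff_\Phi(\xi)=\Phi(N_K(\xi))\big/\sup_{w>0}\Phi(N_Q(w)).
$$

\subsection{Nearly Resistant Allocations}

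For $a,b\ge0$ with $a+b\le1$, let
$$
\kappa(a,b)=\Big(\sqrt{(1-a)(1-b)}-\sqrt{ab}\Big)^2=1-\Big(\sqrt{a(1-b)}+\sqrt{b(1-a)}\Big)^2 .
$$
This function is nonincreasing in both arguments, and $\kappa(a,b)\ge1-(\sqrt a+\sqrt b)^2$.

\begin{theorem}\label{tExact}
Let $n\ge v+k$ and put $m=n-v+s+1$. For all proportions $w>0$ such that $nw$ has integer components, there is an allocation $\xi$ with proportions $w$ and
$$
N_K(\xi)\succeq\kappa\Big(\frac km,\frac sm\Big)\,N_Q(w).
$$
\end{theorem}

For $s=v-1$ we have $m=n$, and $n\ge v+k$ is necessary for a feasible allocation to exist. For blocks of size $\beta\ge2$ and a common replication $r\ge2$, the theorem gives $\rho(\xi)\le(\sqrt{\beta-1}+\sqrt{r-1})^2/(\beta r)$. This special case is the known Ramanujan bound for biregular bipartite multigraphs (cf.\ \citet{MSS}, \citet{HPS}).

It follows that one may choose the replications first, ignoring the nuisance effects, and allocate them afterwards, at a cost of at most the factor $\kappa$.

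\begin{corollary}\label{cEff}
Let $n\ge v+k$ and $\kappa=\kappa(k/m,s/m)$, and let $\Phi$ be any information function. Let $\xi^*$, with proportions $w^*$, maximize $\Phi(N_K(\xi))$ among feasible allocations. Let $\phi_n$ be the maximum of $\Phi(N_Q(w))$ over $w>0$ with $nw$ integer. Then
$$
\kappa\phi_n\le\Phi(N_K(\xi^*))\le\Phi(N_Q(w^*))\le\phi_n
\quad\text{and}\quad
\eff_\Phi(\xi^*)\ge\Big(1-\frac vn\Big)\kappa\ge1-\frac{3(v+k)}n .
$$
\end{corollary}

\subsection{Sharpness of the Bound}

\begin{theorem}\label{tSharp}
Let $n\to\infty$, $k/n\to a>0$ and $v/n\to b>0$, where $a+b<1$. Let $Q$ consist of $v-1$ orthonormal contrasts, and let $h(t(1)),\dots,h(t(n))$ be independent standard normal vectors in $\R^k$. For each $\epsilon>0$, with probability tending to one, all allocations $\xi$ with positive proportions satisfy
$$
\eta(\xi)\le\kappa(a,b)+\epsilon\qquad\text{and}\qquad\eff_E(\xi)\le\kappa(a,b)+\epsilon .
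$$
If moreover $v$ divides $n$, then $\inf_h\max_\xi\eff_E(\xi)\to\kappa(a,b)$, where $h$ ranges over regressors of affine dimension $k$ on the $n$ trials and $\xi$ over allocations.
\end{theorem}

The order of the loss is correct for small $k$ and $v$ as well. Let $s=v-1$, let $v$ divide $n$, and give each of $k$ trials its own nuisance parameter, $1\le k\le n-v$. In an equireplicate allocation, some $j=\lceil k/v\rceil$ of these trials share a treatment. Applying (\ref{eBetween}) to their indicator gives
$$
1-\eta(\xi)\ge\frac{j(v-1)}{n-j}\ge\frac{k+v-1}{3n},
$$
whereas Theorem \ref{tExact} guarantees a loss of at most $2(k+v-1)/n$.

These statements concern the worst case. For particular regressors the loss can be much smaller; see \citet{HSSZ} for two treatments. We also note that Theorem \ref{tExact} asserts existence, and we do not give a fast algorithm.

\subsection{Allocations Attaining the Approximate Optimum}

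By Theorem \ref{tCritical}, only the critical contrasts require exact resistance. Theorem \ref{tExact} can take care of the others.

\begin{theorem}\label{tExactOpt}
Let $w$ be $\Phi$-optimal proportions with margin $\delta$, such that $nw$ has integer components. Suppose that the treatments are partitioned into groups $G_1,\dots,G_l$ so that a contrast $q$ is critical exactly when $q_u/w_u$ is constant on each group. Put $n_j=n\sum_{u\in G_j}w_u$, and assume that
$$
\delta n_j\ge\Big(\sqrt k+\sqrt{|G_j|-1}\Big)^2\quad\text{whenever }|G_j|>1 .
$$
Then an allocation with proportions $w$ that is $\Phi$-optimal among all approximate designs exists if and only if the trials can be split into sets of sizes $n_1,\dots,n_l$ on which $h$ has the same mean.
\end{theorem}

By Theorem \ref{tControls}, we may take the controls and the remaining treatments as the two groups, with $\delta=1/2$ and $n_1=n_2=n/2$.

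\begin{corollary}\label{cControls}
Let $n$ be divisible by $2g$ and by $2(v-g)$, and let $n\ge4(\sqrt k+\sqrt{v-g-1})^2$. An allocation with $E$-efficiency one for comparisons with $g$ controls exists if and only if the trials can be split into two halves on which $h$ has the same sum.
\end{corollary}

\begin{example}[Polynomial trend]
Consider a polynomial trend of degree $k$ at times $1,\dots,n$. If $2^{k+1}$ divides $n$, the required halves are given by the parity of the binary digit sum of $i-1$ (\citet{Prouhet}). For instance, take a cubic trend, $n=80$, one control and eight other treatments. Since $4(\sqrt3+\sqrt7)^2<77$, some allocation has $E$-efficiency one. No allocation with the optimal proportions is resistant, because five integer times cannot have the mean $40.5$. \qed
\end{example}

\begin{example}[Incomplete blocks]
Consider $b\ge6(v-g)$ blocks of size $8$, where $g$ and $v-g$ divide $4b$. Here $n=8b$, $k=b-1$ and $4(\sqrt b+\sqrt{b/6})^2<8b$. Halving every block shows that $E$-efficiency one is attainable. For $v>8$ no allocation is resistant, since resistance requires every treatment to occur in every block. \qed
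\end{example}

\section*{Appendix}

\paragraph{Proof of Proposition \ref{pKernel}\\}
Write $N=N_Q(w)$. As $C(\xi)\preceq C(w)$, formula (\ref{eC}) gives $D\succeq0$. Put $q=QNz$ and $\tau_0=W^{-1}q$. Then $Q^T\tau_0=z$, $C(w)\tau_0=q$ and $\tau_0^Tq=z^TNz$. Resistance for $q$ means $B\tau_0=0$.

If $Dz=0$, then (\ref{eC}) yields $z^TNz\le\tau_0^TC(\xi)\tau_0=z^TNz-(B\tau_0)^T\Sigma^+B\tau_0$. Since $B\tau_0\in\cC(\Sigma)$, we get $B\tau_0=0$. Conversely, if $B\tau_0=0$, then $C(\xi)\tau_0=q$ is orthogonal to the null space of $Q^T$. Hence $\tau_0$ attains the minimum in (\ref{eC}). Thus $z^TDz=0$, and so $Dz=0$.
\qed

\paragraph{Proof of Theorem \ref{tCritical}\\}
Write $N=N_Q(w)$, $\cL=\cL(w)$ and $D=N-N_K(\xi)$. The set $\cL$ is closed under scalar multiples. It is closed under sums by isotonicity and concavity, because
$$
N\succeq N-\tfrac\epsilon4(x+y)(x+y)^T\succeq\tfrac12(N-\epsilon xx^T)+\tfrac12(N-\epsilon yy^T).
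$$
Hence $\cL$ is a subspace. By Proposition \ref{pKernel}, $\xi$ is resistant for all critical contrasts if and only if $\cC(D)\subseteq\cL$.

(i) If $\xi$ is optimal, then $\Phi(N-D)=\Phi(N)$. For $x\in\cC(D)$ and small $\epsilon$ we have $N-D\preceq N-\epsilon xx^T\preceq N$. Therefore $x\in\cL$.

(ii) If $\cL=\{0\}$, then $D=0$ and any $\delta$ will do. Otherwise, let $x_1,\dots,x_l$ be an orthonormal basis of $\cL$ and let $P_\cL=\sum_ix_ix_i^T$. Choose $\epsilon\in(0,\lambda_{\min}(N))$ with $\Phi(N-\epsilon x_ix_i^T)=\Phi(N)$ for all $i$. Concavity gives $\Phi(N-\epsilon P_\cL/l)\ge\Phi(N)$. Put
$$
\delta=\min\{1/2,\ \epsilon/(l\lambda_{\max}(N))\}.
$$
If $\cC(D)\subseteq\cL$ and $D\preceq\delta N$, then $\xi$ is feasible and $D=P_\cL DP_\cL\preceq\epsilon P_\cL/l$. Hence $\Phi(N_K(\xi))\ge\Phi(N)$, which is the optimal value.

(iii) The mixture has the marginals $w$ and $\alpha$, and hence the same $\Sigma$ as $\xi$. For fixed marginals, $B$ is linear in the design and vanishes at $w\otimes\alpha$. So the mixture has the matrix $\sqrt\delta B$. It is resistant for the same contrasts as $\xi$, and its imbalance is $\delta\rho(\xi)\le\delta$. Now apply (i) and (ii) to it.

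(iv) Let $q=QNz$, and choose $x\in\cL$ with $x^Tz\ne0$. Choose $t_1,t_2$ with $h(t_1)\ne h(t_2)$. For small $\epsilon>0$, define a design by
$$
\xi(u,t_1)=w_u/2+\epsilon(Qx)_u,\qquad \xi(u,t_2)=w_u/2-\epsilon(Qx)_u .
$$
Its matrix $B$ is $\epsilon(h(t_1)-h(t_2))x^TQ^T$, so $BW^{-1}QNz'=\epsilon(h(t_1)-h(t_2))x^Tz'$ for every $z'$. Thus $\xi$ is resistant for all critical contrasts but not for $q$. The mixture in (iii) is the required design.
\qed

\paragraph{Proof of Corollary \ref{cStrict}\\}
Optimal designs have optimal proportions, and resistant designs with optimal proportions are optimal by Proposition \ref{pKernel}. By parts (i) and (iv) of Theorem \ref{tCritical}, all optimal designs with proportions $w$ are resistant if and only if all of $\cC(Q)$ is critical, i.e., $\cL(w)=\{0\}$.
\qed

\paragraph{Proof of Proposition \ref{pEMV}\\}
We keep the notation $N$, $\cL$, $D$.

(i) The inequality $\epsilon xx^T\preceq N-\lambda_1I_s$ holds for small $\epsilon$ exactly when $x\in\cC(N-\lambda_1I_s)$. So $\cL^\perp$ is the eigenspace of $\lambda_1$, and $N\cL^\perp=\cL^\perp$. If $\cC(D)\subseteq\cL$, then $N_K(\xi)$ preserves $\cL$ and acts as $\lambda_1I_s$ on $\cL^\perp$. If also $\eta(\xi)\ge\lambda_1/\lambda_2$, its eigenvalues on $\cL$ are at least $\lambda_1$.

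(ii) For small $\epsilon$,
$$
c_j^T(N-\epsilon xx^T)^{-1}c_j=c_j^TN^{-1}c_j+\frac{\epsilon\,(c_j^TN^{-1}x)^2}{1-\epsilon x^TN^{-1}x}.
$$
The maximum over $j$ is unchanged for small $\epsilon$ if and only if $x\perp N^{-1}c_j$ for all $j$ that maximize $c_j^TN^{-1}c_j$. These vectors $N^{-1}c_j$ therefore span $\cL^\perp$.
\qed

\paragraph{Proof of Theorem \ref{tControls}\\}
The matrix $L=QQ^T$ is the Laplacian of the complete bipartite graph joining the controls to the other treatments. Let $d_u$ be the degree of $u$, let $\sigma_u=-1$ for $u\le g$ and $\sigma_u=1$ for $u>g$, and put $\lambda^*=1/(4g(v-g))$. Then $(L\sigma)_u=2d_u\sigma_u$ and $\sigma^TL\sigma=1/\lambda^*$.

Suppose that $\lambda=\lambda_{\min}(N_K(\xi))\ge\lambda^*$. By (\ref{eOrder}), $W\succeq C(\xi)\succeq\lambda L$. Since $\sigma^T(W-\lambda L)\sigma=1-\lambda/\lambda^*$, we obtain $\lambda=\lambda^*$ and $W\sigma=\lambda^*L\sigma$. The last equation is (i).

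Assume (i). A comparison of entries shows that $2\lambda^*L=C(w)+W\sigma\sigma^TW$. By (\ref{eOrder}), $\lambda_{\min}(N_K(\xi))\ge\lambda^*$ is therefore equivalent to
\begin{equation}\label{eLMI}
\Lambda\preceq\tfrac12C_0,\qquad\text{where }C_0=C(w)-W\sigma\sigma^TW .
\end{equation}
The vectors $1_v$ and $\sigma$ are orthonormal in the inner product given by $W$. Hence $C_0\succeq0$ has the null space spanned by $1_v$ and $\sigma$, and $\tau^TC_0\tau=\tau^TC(w)\tau$ if $\sigma^TW\tau=0$. It follows that (\ref{eLMI}) holds if and only if $\Lambda\sigma=0$ and $\Lambda\preceq C(w)/2$. The first condition means $B\sigma=0$, which is (ii), and the second is (iii). Product designs satisfy both, so $\lambda^*$ is the optimal value and the characterization follows.

Finally, take $Q$ of full column rank $v-1$, as in Subsection \ref{ssRank}. Then $QN_Q(w)Q^T=C(w)$, and so $Q(N_Q(w)-\lambda^*I_{v-1})Q^T=C_0/2$. The eigenspace of $\lambda^*$ is thus spanned by $Q^T\sigma$. By Proposition \ref{pEMV}, the critical contrasts are the multiples of $\lambda^*L\sigma=W\sigma$. As $\eta=1-\rho$, the characterization shows that $1/2$ is a margin.
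\qed
\bigskip

For the exact results, let $P$ be the orthogonal projection of $\R^n$ onto the space of vectors $\big(\theta^T(h(t(i))-\mu)\big)_{i=1}^n$, $\theta\in\R^d$. It has rank $k$, and $P1_n=0$. The symbol $\Pi$ denotes a uniformly random $n\times n$ permutation matrix.

\begin{lemma}\label{lCoord}
Let $w>0$ and $N=N_Q(w)$. There is a $v\times(v-1)$ matrix $A$ with the following property. If an allocation $\xi$ has proportions $w$ and the $n\times v$ incidence matrix $Z$, then $U=n^{-1/2}ZA$ has orthonormal columns orthogonal to $1_n$, and $F=I_{v-1}-U^TPU$ satisfies
$$
N_K(\xi)\succeq\eta N\quad\text{if and only if}\quad F\succeq\diag(\eta I_s,0).
$$
If $s=v-1$, then $N_K(\xi)=N^{1/2}FN^{1/2}$.
\end{lemma}

\begin{proof}
Put $A_1=W^{-1}QN^{1/2}$. The columns of $(1_v,A_1)$ are orthonormal in the inner product given by $W$. Complete them to an orthonormal basis $(1_v,A_1,A_2)$ and set $A=(A_1,A_2)$. Since $Z^TZ=nW$ and $Z1_v=1_n$, the columns of $U$ are as claimed. Moreover, $Q^TA=(N^{-1/2},0)$.

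The number $n\tau^TC(\xi)\tau$ is the residual sum of squares of $Z\tau$ regressed on the constant and on $h$. Hence $A^TC(\xi)A=F$. Both $C(\xi)$ and $QNQ^T$ annihilate $1_v$, and $A^TQNQ^TA=\diag(I_s,0)$. The two assertions now follow from (\ref{eOrder}) and (\ref{eC}).
\end{proof}

\begin{lemma}[\citet{MSS}, Theorems 3.3 and 3.4, Lemma 3.5]\label{lMSS}
Let $X$ and $Y$ be symmetric $n\times n$ matrices. The polynomial $\E\det(xI_n-X-\Pi Y\Pi^T)$ has only real roots, and for some value of $\Pi$ the largest eigenvalue of $X+\Pi Y\Pi^T$ does not exceed the largest root.
\end{lemma}

The next lemma is a form of the quadrature theorem of \citet{MSS}. The argument by exterior powers is that of \citet{HPS}.

\begin{lemma}\label{lMinor}
If the $n\times j$ matrix $U_0$ has orthonormal columns orthogonal to $1_n$, then
$$
\E\det(I_j-U_0^T\Pi^TP\Pi U_0)=\frac{(n-1-k)_j}{(n-1)_j}.
$$
\end{lemma}

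\begin{proof}
On $V=1_n^\perp$, the map $I_n-P$ is a projection of rank $n-1-k$. It induces a projection $R$ of rank $\binom{n-1-k}j$ on $\bigwedge^jV$. The determinant equals $\langle\Pi\omega,R\Pi\omega\rangle$, where the unit vector $\omega$ is the exterior product of the columns of $U_0$. The symmetric operator $\E\,\Pi^TR\Pi$ commutes with all permutations, and these act irreducibly on $\bigwedge^jV$ (\citet{FH}, Proposition 3.12). So the operator is a multiple of the identity. Taking traces shows that the multiple is $\binom{n-1-k}j/\binom{n-1}j$.
\end{proof}

The polynomial in the following lemma is a Jacobi polynomial. Bounds of this type on its zeros are classical (cf.\ \citet{IL}); we prove the form that we need.

\begin{lemma}\label{lJacobi}
Let $k,s\ge1$ and $\nu\ge k+s+1$ be integers. Then
$$
p_\nu(y)=\sum_{i=0}^s\binom si(-y)^{s-i}\frac{(\nu-1-k)_i}{(\nu-1)_i}
$$
is positive for all $y<\kappa(k/\nu,s/\nu)$.
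\end{lemma}

\begin{proof}
Write $p=p_\nu$ and $\kappa=\kappa(k/\nu,s/\nu)$. Clearly $p(y)>0$ for $y\le0$. The coefficients $a_j$ of $y^j$ satisfy $(j+1)(\nu-k-s+j)a_{j+1}=-(s-j)(\nu-s+j)a_j$. Therefore
\begin{equation}\label{eODE}
y(1-y)p''+\big[\nu-k-s-(\nu-2s+1)y\big]p'+s(\nu-s)p=0 .
\end{equation}
Let $R_1=\sqrt{(\nu-k)(\nu-s)}$ and $R_2=\sqrt{ks}$, so that $R_1^2-R_2^2=\nu(\nu-k-s)>0$ and $\kappa=(R_1-R_2)^2/\nu^2$. Put $\zeta=\nu R_2/(R_1-R_2)$ and $c=s+\zeta$. Then $(\nu-k-s)\zeta-ks=R_1R_2=\kappa\zeta(\zeta+\nu)$, and hence
$$
\ell(y):=c(\nu-k-s)-c(c+\nu-2s)y-s(\nu-s)(1-y)=\zeta(\zeta+\nu)(\kappa-y).
$$

Consider $f=cp+(1-y)p'$. By (\ref{eODE}), $(\nu-k-s)f(0)=\ell(0)p(0)>0$ and
$$
yf'=\big[(c+\nu-2s)y-(\nu-k-s)\big]p'-s(\nu-s)p .
$$
On $[0,1)$, the derivative of $(1-y)^{-c}p$ has the sign of $f$. Suppose that $f$ has a first zero $y_0\in(0,\kappa)$. Then $p(y_0)>0$ and $f'(y_0)\le0$. However, substituting $(1-y_0)p'(y_0)=-cp(y_0)$ above gives $y_0(1-y_0)f'(y_0)=\ell(y_0)p(y_0)>0$, a contradiction. So $f>0$ on $[0,\kappa)$, and consequently $p>0$ there.
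\end{proof}

\paragraph{Proof of Theorem \ref{tExact}\\}
If $k=0$, every allocation with proportions $w$ is resistant. Let $k\ge1$ and $\kappa=\kappa(k/m,s/m)$; note that $m\ge k+s+1$. Take any allocation with proportions $w$, and let $U$ be its matrix from Lemma \ref{lCoord}. Permuting the treatments among the trials replaces $U$ by $\Pi U$. We must find $\Pi$ for which $F_\Pi=I_{v-1}-U^T\Pi^TP\Pi U$ satisfies $F_\Pi\succeq\diag(\kappa I_s,0)$.

We first express this inequality through the largest eigenvalue of a sum. Let $s'=v-1-s$ and
$$
\Delta=\diag\big((1-\kappa/2)^{-1}I_s,\ I_{s'}\big),\qquad X_\Pi=P+\Pi U\Delta U^T\Pi^T .
$$
For $x>1$, the matrix $xI_n-P$ is positive definite, with the inverse $\big(xI_n-(I_n-P)\big)/(x(x-1))$. Thus
$$
S_\Pi(x):=\Delta^{-1}-U^T\Pi^T(xI_n-P)^{-1}\Pi U=\frac{F_\Pi-\diag(y_1I_s,\ y_2I_{s'})}{x(x-1)},
$$
where $y_1=x-(1-\kappa/2)x(x-1)$ and $y_2=x(2-x)$. The matrices $xI_n-X_\Pi$ and $S_\Pi(x)$ are the two Schur complements in
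$$
\begin{bmatrix}xI_n-P&\Pi U\\ U^T\Pi^T&\Delta^{-1}\end{bmatrix}.
$$
Hence one of them is non-negative definite if and only if the other is, and
\begin{equation}\label{eDet}
\det(xI_n-X_\Pi)=\det(xI_n-P)\,\det\Delta\,\det S_\Pi(x).
\end{equation}
At $x=2$ we have $y_1=\kappa$ and $y_2=0$. It therefore suffices to find $\Pi$ with $\lambda_{\max}(X_\Pi)\le2$.

Let $x>2$. Then $y_2<0$ and $y_1-\kappa=-(x-2)\big(x-\kappa(x+1)/2\big)<0$. Expanding in principal minors of $F_\Pi$ and using Lemma \ref{lMinor}, we obtain
\begin{align*}
\E\det\big(F_\Pi-\diag(y_1I_s,y_2I_{s'})\big)
&=\sum_{j=0}^{s'}\sum_{i=0}^s\binom{s'}j\binom si(-y_2)^{s'-j}(-y_1)^{s-i}\frac{(n-1-k)_{i+j}}{(n-1)_{i+j}}\\
&=\sum_{j=0}^{s'}\binom{s'}j(-y_2)^{s'-j}\frac{(n-1-k)_j}{(n-1)_j}\,p_{n-j}(y_1).
\end{align*}
Here $n-j\ge m$, so $y_1<\kappa\le\kappa\big(k/(n-j),s/(n-j)\big)$. By Lemma \ref{lJacobi} and $n-1-k\ge v-1$, every term is positive. In view of (\ref{eDet}), the polynomial $\E\det(xI_n-X_\Pi)$ has no root greater than $2$. Lemma \ref{lMSS} provides the required $\Pi$.
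\qed

\paragraph{Proof of Corollary \ref{cEff}\\}
The first chain follows from Theorem \ref{tExact} and Proposition \ref{pKernel}. Given $w>0$, the integers $\lfloor(n-v)w_u\rfloor+1$ sum to at most $n$. Increasing them if necessary gives proportions $w'>0$ with $nw'$ integer and $w'\ge(1-v/n)w$. Hence $\phi_n\ge(1-v/n)\Phi(N_Q(w))$. Finally, $1-\kappa\le2(k+s)/m\le2(k+v-1)/n$, because adding $v-1-s$ to the numerator and the denominator of $(k+s)/m<1$ does not decrease it.
\qed
\bigskip

The proof of Theorem \ref{tSharp} uses two results on random matrices.

\begin{lemma}[\citet{Wachter}]\label{lWachter}
In a Euclidean space of dimension $n-1$, let $U_0$ consist of $l$ fixed orthonormal columns, and let $P$ project onto a uniformly random subspace of dimension $k$. Suppose that $k/n\to a>0$ and $l/n\to b>0$, where $a+b<1$. Then the empirical distribution of the eigenvalues of $U_0^TPU_0$ converges weakly, in probability, to a nonrandom law whose support has the maximum $1-\kappa(a,b)$.
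\end{lemma}

\begin{lemma}[\citet{AGZ}, Theorem 4.4.27]\label{lConc}
There is an absolute constant $c_0>0$ with the following property. If $O$ is uniform on $SO(\nu)$, $\nu\ge3$, and $\Psi$ is $L$-Lipschitz in the Frobenius norm, then $\Pr(|\Psi(O)-\E\Psi(O)|\ge x)\le2\exp(-c_0\nu x^2/L^2)$ for all $x>0$.
\end{lemma}

\paragraph{Proof of Theorem \ref{tSharp}\\}
Here $s=v-1$ and $N_Q(w)=Q^TC(w)Q$ has the trace $1-w^Tw\le s/v$. Uniform proportions give $N_Q(w)=I_s/v$, so the optimal value of the $E$-criterion is $1/v$. By Lemma \ref{lCoord}, both $\eta(\xi)$ and $\eff_E(\xi)$ have the form $\lambda_{\min}(T^{1/2}FT^{1/2})$, with $T=I_s$ and $T=vN_Q(w)$, respectively. In both cases $\tr T\le s$, and neither $T$ nor $U$ depends on the regressors. We show that, for large $n$ and any fixed allocation,
\begin{equation}\label{eTail}
\Pr\big(\lambda_{\min}(T^{1/2}FT^{1/2})\ge\kappa(a,b)+\epsilon\big)\le2\exp(-c\,n^{3/2}),
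\end{equation}
where $c>0$ depends only on $a$, $b$ and $\epsilon$. There are at most $v^n\le\exp(n\log n)$ allocations, so a union bound then proves the first assertion.

Put $l=s-\lceil\sqrt s\rceil$. Let the columns of $\Gamma$ be orthonormal eigenvectors of $T$ for its $l$ smallest eigenvalues, and let $T_0=\Gamma^TT\Gamma$ and $F_0=\Gamma^TF\Gamma$. Then $\tr T_0\le l$ and $\lambda_{\max}(T_0)\le\sqrt s$, whence $\|T_0\|_F^2\le s^{3/2}$. For normal regressors, $P$ is distributed as $OP_0O^T$, where $P_0$ is fixed and $O$ is a uniform rotation of $1_n^\perp$. Define
$$
\psi(x)=\max\{\kappa(a,b)+\epsilon-x,\ 0\},\qquad \Psi(O)=\tr\psi(T_0^{1/2}F_0T_0^{1/2}).
$$
Since $T_0^{1/2}F_0T_0^{1/2}=\Gamma^TT^{1/2}FT^{1/2}\Gamma$, the event in (\ref{eTail}) implies $\Psi(O)=0$.

The law of $F_0=I_l-(U\Gamma)^TP(U\Gamma)$ does not depend on the allocation and is invariant under orthogonal conjugation. As $\psi$ is convex, the function $T_0\mapsto\E\,\tr\psi(F_0^{1/2}T_0F_0^{1/2})$ is convex and orthogonally invariant. Its value is $\E\Psi(O)$. The average of the orthogonal conjugates of $T_0$ is $(\tr T_0/l)I_l\preceq I_l$, and $\psi$ is nonincreasing. Jensen's inequality and Lemma \ref{lWachter} therefore give, for large $n$,
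$$
\E\Psi(O)\ge\E\,\tr\psi(F_0)\ge c_1n,\qquad c_1=c_1(a,b,\epsilon)>0 .
$$

Let $F_0'$ correspond to another rotation $O'$, and let $\|\cdot\|_1$ be the trace norm. Since $\psi$ is $1$-Lipschitz, the inequalities of Lidskii and H\"older give
$$
|\Psi(O)-\Psi(O')|\le\|T_0^{1/2}(F_0-F_0')T_0^{1/2}\|_1\le\|T_0\|_F\|F_0-F_0'\|_F\le2s^{3/4}\|O-O'\|_F .
$$
Lemma \ref{lConc} with $\nu=n-1$ and $x=c_1n$ now yields (\ref{eTail}).

Normal regressors have affine dimension $k$ almost surely, and allocations that omit a treatment have $E$-efficiency zero. Hence $\limsup\inf_h\max_\xi\eff_E(\xi)\le\kappa(a,b)$. If $v$ divides $n$, Theorem \ref{tExact} with uniform $w$ gives $\max_\xi\eff_E(\xi)\ge\kappa(k/n,(v-1)/n)$ for every $h$.
\qed

\paragraph{Proof of Theorem \ref{tExactOpt}\\}
For an allocation with proportions $w$, let $\bar h_j$ be the mean of $h$ over the $n_j$ trials with treatments from $G_j$. The critical contrasts are given by $q_u=c_jw_u$ for $u\in G_j$, where $\sum_jc_jn_j=0$. For them, $\sum_uq_u\mu_u=n^{-1}\sum_jc_jn_j\bar h_j$. So the allocation is resistant for all critical contrasts if and only if $\bar h_1=\dots=\bar h_l$. Necessity now follows from Theorem \ref{tCritical}(i).

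Conversely, let $S_1,\dots,S_l$ be a splitting as in the statement. We allocate the treatments from $G_j$ to $S_j$, with replications $nw_u$. If $|G_j|>1$, then $n_j>\delta n_j\ge k+|G_j|-1$, and the regressors have affine dimension at most $k$ on $S_j$. Theorem \ref{tExact}, applied to $S_j$ and a system of $|G_j|-1$ independent contrasts, gives an allocation on $S_j$ with imbalance at most $(\sqrt k+\sqrt{|G_j|-1})^2/n_j\le\delta$. The mean of $h$ on $S_j$ is the overall mean $\mu$, so (\ref{eBetween}) becomes
$$
\sum_{u\in G_j}nw_u\big(\theta^T(\mu_u-\mu)\big)^2\le\delta\sum_{i\in S_j}\big(\theta^T(h(t(i))-\mu)\big)^2\quad\text{for all }\theta .
$$
This also holds if $|G_j|=1$, because the left-hand side is then zero. Summing over $j$ shows that the combined allocation $\xi$ has $\rho(\xi)\le\delta$, and hence $\eta(\xi)\ge1-\delta$. It is resistant for all critical contrasts, so it is $\Phi$-optimal by Theorem \ref{tCritical}(ii).
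\qed

\end{document}
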